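# Estimating ODE parameters via isotonic regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two-step estimators fit the parameter of an ordinary differential equation to a nonparametric estimate of its solution. Brunel (2008) suggested that shape constraints on this estimate might help. We ask whether a shape constraint can replace smoothing altogether. For solutions with monotone coordinates, we take as first step the isotonic least squares fit, which has no knots and no bandwidth. Although its derivative is inconsistent, the resulting estimator is root-$n$ consistent and asymptotically normal. Its covariance is that of the spline-based estimator plus an additional term, which we compute. This term is zero exactly when the curl of $\partial F/\partial\theta$ vanishes along the weighted part of the trajectory. It comes from the area swept by the errors of two isotonic fits, and it shows that the plug-in efficiency of isotonic estimators fails for line integrals. Averaging the fits of $m$ interleaved subsamples divides the additional term by $m$.

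## 1. Introduction

In chemical kinetics, pharmacology and population dynamics, a state $x=(x_1,\dots,x_d)^\top$ is often described by an equation

$$\dot x(t)=F(t,x(t),\theta),\qquad t\in[0,1],\tag{1.1}$$

and $\theta\in\Theta\subset\mathbb R^p$ has to be recovered from noisy values of one solution. The two-step method of Varah [23] avoids integrating (1.1). It computes a nonparametric estimate $\hat x_n$ of the solution and then minimizes

$$Q_n(\theta)=\int_0^1|\dot{\hat x}_n(t)-F(t,\hat x_n(t),\theta)|^2\,w(t)\,dt.\tag{1.2}$$

Brunel [5] approximated the minimizer by a linear functional of $\hat x_n$, and identified $w(0)=w(1)=0$ as the condition for a root-$n$ rate with regression splines. Gugushvili and Klaassen [18] proved this rate for kernel estimators, and Bhaumik and Ghosal [3] treated a Bayesian version. There are also weak and integral forms of the criterion [6, 12]. All these results involve a number of knots or a bandwidth, which must lie in a suitable range. Dattner and Gugushvili [11] select it from the data, at the price of integrating the equation.

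One of Brunel's arguments for the method is that qualitative knowledge about the solution can be built into $\hat x_n$. His conclusion raises the possibility that shape constraints improve the estimator, and leaves their effect unstudied. Suppose that the coordinates of the solution have nonvanishing derivatives. A smoother with a uniformly consistent derivative is then monotone with probability tending to one, so constraining it changes nothing. But monotonicity also regularizes by itself, through isotonic regression. We therefore ask what happens to the minimizer of (1.2) when the constraint is used *instead of* smoothing. To our knowledge this has not been considered. Monotone trajectories appear in [21], but there the aim is to estimate a scalar vector field by a basis expansion.

The theory of [5, 18] does not apply, because the isotonic fit is a staircase whose derivative is inconsistent. The literature on shape constraints suggests that this should be harmless. Isotonic estimators give efficient plug-in estimators, in the sense of Bickel and Ritov [4], for linear functionals [19, 22] and for smooth nonlinear integral functionals [20].

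We show that the root-$n$ rate and asymptotic normality survive, but that the variance in general does not. The limiting covariance is

$$J^{*-1}(V+U)J^{*-1},$$

where $J^{*-1}VJ^{*-1}$ is the covariance given by Brunel's linearization. The matrix $U$ is an integral of the squared curl of $\partial F/\partial\theta$ against a strictly positive factor, which is determined by Brownian motion with parabolic drift. For scalar equations and gradient systems $U=0$, so the smoothing parameter can be dropped at no asymptotic cost. For the simplest conversion reaction, $U$ is already positive.

The reason is that the isotonic errors $e_j$ have size $n^{-1/3}$ and decorrelate over times of order $n^{-1/3}$. The area $\int e_j\,de_k$ thus behaves like a sum of $n^{1/3}$ centered terms of size $n^{-2/3}$, which has order exactly $n^{-1/2}$. A quadratic term also enters the variance in the small-bandwidth asymptotics of Cattaneo, Crump and Jansson [8]. There the critical scale is chosen by the statistician, whereas here the estimator produces it. Our use of blocks and of a stationary local limit follows the study of $L^1$ errors in [13, 16]. Localization at the jumps of the fit is used as in [10], and averaging isotonic fits over subsamples is taken from Banerjee, Durot and Sen [1], who studied pointwise estimation.

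Section 2 defines the estimator and proves its consistency. Section 3 gives a second-order representation of line integrals of isotonic fits and derives the limit law. Section 4 discusses examples, including oscillating solutions.

## 2. Isotonic two-step estimator

### 2.1. Statistical model

We observe

$$y_i=x^*(t_i)+\epsilon_i,\qquad t_i=i/n,\quad i=1,\dots,n,$$

where $x^*$ solves (1.1) with parameter $\theta^*$ and an unknown initial value. We write $D_1F$ and $D_2F$ for the Jacobians in $x$ and $\theta$. A star denotes evaluation at $(t,x^*(t),\theta^*)$. The following assumptions hold throughout.

**(A1)** The $\epsilon_i$ are i.i.d. Their coordinates are independent and centered, with variances $\sigma_j^2>0$ and finite moments of all orders. We put $\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_d^2)$.

**(A2)** $\Theta$ is compact, $\theta^*$ is an interior point, and $F$ is $C^3$ on a neighborhood of $[0,1]\times\mathbb R^d\times\Theta$.

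**(A3)** No $\dot x_j^*$ vanishes on $[0,1]$, and their signs are known.

**(A4)** The weight $w\ge0$ is Lipschitz, $\dot w$ has bounded variation, and $w(0)=w(1)=0$.

**(A5)** The function $Q(\theta)=\int_0^1|\dot x^*-F(t,x^*,\theta)|^2w\,dt$ vanishes only at $\theta^*$, and $J^*=\int_0^1D_2F^{*\top}D_2F^*w\,dt$ is nonsingular.

Condition (A4) allows the trapezoidal weight of [5], and (A3) is relaxed in Section 4. In the proofs we change the signs of coordinates so that all $\dot x_j^*>0$.

### 2.2. Principle

We compute the isotonic least squares fit of each coordinate, join consecutive fitted values by line segments, and extend the result by constants to $[0,1]$. This gives a Lipschitz curve, for which (1.2) is well defined.

More generally, we split the observations into $m$ subsamples according to the residue of $i$ modulo $m$, compute this curve for each subsample, and let $\hat x_n$ be the average of the $m$ curves. The main case is $m=1$. We always assume that $m=O(n^\gamma)$ for some $\gamma<1/4$. The two-step estimator $\hat\theta_n$ is a measurable minimizer of (1.2) over $\Theta$.

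We recall some classical facts [2]. The isotonic fit of $z_1,\dots,z_N$ is

$$\hat z_i=\max_{l\le i}\ \min_{l'\ge i}\ \frac{z_l+\dots+z_{l'}}{l'-l+1}.\tag{2.1}$$

Hence the fit is nondecreasing in each observation, commutes with the addition of constants, and is a contraction in the supremum norm. The $\hat z_i$ are the slopes of the greatest convex minorant of the cumulative sums. On each level set of the fit, the fitted value is the mean of the observations.

We also use the *cutting property*. Suppose that $\hat z_{l-1}<\hat z_l$ or $l=1$, and that $\hat z_{l'}<\hat z_{l'+1}$ or $l'=N$. Then $\hat z_l,\dots,\hat z_{l'}$ do not change when the data are restricted to any interval of indices containing $l,\dots,l'$.

### 2.3. The error of one isotonic fit

In this subsection $x$ is a scalar $C^2$ function with $\dot x>0$. It is observed with i.i.d. centered errors $\epsilon_i$, of variance $\sigma^2$ and with all moments finite. The grid $s_1<\dots<s_N$ in $[0,1]$ has step $1/\nu$, with $s_1\le1/\nu$ and $s_N\ge1-1/\nu$. Each subsample has this form, with $\nu=n/m$. We take $\nu$ large and put

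$$B=\lceil\nu^{1/3}\rceil,\qquad\delta=1/B,\qquad I_b=[b\delta,(b+1)\delta],\qquad I_b^L=[(b-L)\delta,(b+1+L)\delta]\cap[0,1].$$

Thus $\nu\delta^3\to1$. We call $b$ *inner* if $1\le b\le B-2$, and we write $|f|_b=\sup_{I_b}|f|+\int_{I_b}|\dot f|$.

For a compact interval $K\subset[0,1]$ of length at least $\delta$, let $\hat x^K$ be the interpolated fit of the data in $K$. Set

$$e^K=\hat x^K-x,\qquad\Delta^K(t)=\delta+\{1+\nu\,\mathrm{dist}(t,\partial K)\}^{-1/2}.$$

The superscript is omitted when $K=[0,1]$. Note that $\Delta^K(t)\lesssim\delta$ if $\mathrm{dist}(t,\partial K)\ge\delta$. Constants in $\lesssim$ do not depend on $\nu$, $b$, $K$, $L$ or the position of the grid. The norm of $L^q(P)$ is $\|\cdot\|_q$.

**Proposition 2.1.** *Let $q\ge2$, $\alpha>0$ and $\eta>0$.*

**(i)** *For $t\in K$, $\|e^K(t)\|_q\lesssim\Delta^K(t)$. If $b$ is inner and $K\supset I_b^1$, then $\||e^K|_b\|_q\lesssim\delta$.*

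**(ii)** *If $b$ is inner, $L\ge1$ is an integer and $K\supset I_b^L$, then $\||e-e^K|_b\|_q\lesssim\delta L^{-\alpha}$.*

**(iii)** *The bias $\mu=Ee$ satisfies $\int_\delta^{1-\delta}|\dot\mu|\lesssim\nu^\eta\delta$.*

**(iv)** *Outside an event of probability $O(\nu^{-\alpha})$, for all $t\in[0,1]$,*

$$|e(t)|\le\nu^\eta\Delta(t),\qquad\Big|\int_0^te-\frac1\nu\sum_{s_i\le t}\epsilon_i\Big|\le\nu^\eta\delta^2.$$

Bounds like (i), (ii) and (iv) are known under related assumptions, see for instance [1, 10]; the last one is of Kiefer–Wolfowitz type. Part (iii) concerns the variation of the bias rather than its size.

*Proof.* (i) Suppose that $K$ contains at least $k$ grid points on each side of $s_i$, counting $s_i$ itself. By (2.1),

$$e^K(s_i)\le x(s_{i+k-1})-x(s_i)+\max_{l\le i}\frac{\epsilon_l+\dots+\epsilon_{i+k-1}}{i+k-l}.$$

These averages have at least $k$ terms and form a reversed martingale in the number of terms. By the inequalities of Doob and Marcinkiewicz–Zygmund, their maximum has $L^q$ norm $O(k^{-1/2})$. The lower bound is symmetric, so $\|e^K(s_i)\|_q\lesssim k/\nu+k^{-1/2}$. Taking the largest admissible $k\le\nu^{2/3}$ and interpolating gives the first claim. The second follows because monotonicity gives $|e^K|_b\lesssim|e^K(b\delta)|+|e^K((b+1)\delta)|+\delta$.

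(ii) By (i) we may assume $L\ge3$. If $b\le L$, then $K$ contains all the data to the left of $I_b$. Otherwise, consider the points $(b-L+1)\delta$ and $(b-1)\delta$. If $\hat x$ has the same value at both, then $|e|\gtrsim L\delta$ at one of them. By (i) and Markov's inequality, this has probability $O(L^{-2q\alpha})$. Outside this event, the fit increases strictly between two consecutive grid points of $[(b-L)\delta,b\delta]$.

The same argument applies on the right. By the cutting property, $e=e^K$ on $I_b$ outside an event of probability $O(L^{-2q\alpha})$. We conclude by (i) and the Cauchy–Schwarz inequality.

(iii) Let $L=\lceil\nu^\eta\rceil$, and let $s_i$ be at distance at least $(L+3)\delta$ from $0$ and $1$. Put $K=[s_i-(L+1)\delta,s_i+(L+1)\delta]$ and $K'=K+1/\nu$. By (ii) with $\alpha=2/\eta$,

$$\mu(s_i)=Ee^K(s_i)+O(\nu^{-2}),\qquad\mu(s_{i+1})=Ee^{K'}(s_{i+1})+O(\nu^{-2}).$$

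The variables $e^K(s_i)$ and $e^{K'}(s_{i+1})$ have the laws of the central fitted values of the two sequences

$$x(s_{i+k})-x(s_i)+\epsilon_{i+k},\qquad x(s_{i+1+k})-x(s_{i+1})+\epsilon_{i+k},\qquad|k|\le\nu(L+1)\delta.$$

These sequences differ by at most $\sup|\ddot x|\,(L+1)\delta/\nu$. Since the fit is a contraction, $|\mu(s_{i+1})-\mu(s_i)|\lesssim L\delta/\nu$. Hence $|\dot\mu|\lesssim L\delta$ on $(s_i,s_{i+1})$. The remaining $O(L)$ inner blocks contribute $O(\delta)$ each, by (i).

(iv) The first bound follows from (i), Markov's inequality with a large $q$, and a union bound over the grid. When it holds, every interval on which $\hat x$ is constant has length $O(\nu^\eta\delta)$, because $\dot x$ is bounded below.

Residuals sum to zero over each level set. So $\sum_{s_i\le t}\{e(s_i)-\epsilon_i\}$ reduces to a sum over $O(\nu^{1+\eta}\delta)$ consecutive indices. Over any such range, the first bound gives $\nu^{-1}\sum|e(s_i)|\lesssim\nu^{2\eta}\delta^2$. By Marcinkiewicz–Zygmund and another union bound, we also have

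$$\nu^{-1}\Big|\sum\epsilon_i\Big|\lesssim\nu^{\eta-1}(\nu^{1+\eta}\delta)^{1/2}\lesssim\nu^{2\eta}\delta^2$$

for all these ranges at once, outside an event of probability $O(\nu^{-\alpha})$. Finally, $\int_0^te$ differs from its Riemann sum by $O((1+\sup|e|)/\nu)$. Since $\eta$ is arbitrary, the result follows. □

### 2.4. Consistency

We return to the vector $e=\hat x_n-x^*$, with $\nu=n/m$. Since $\delta^2\lesssim n^{-2(1-\gamma)/3}$ and $\gamma<1/4$, we can fix $\eta>0$ such that

$$\nu^{3\eta}\delta^2=o(n^{-1/2}).\tag{2.2}$$

**Lemma 2.1.** *We have $\sup|e|+\int_0^1|\dot e|=O_P(1)$ and $\sup_{[\delta,1-\delta]}|e|=O_P(\nu^\eta\delta)$. Moreover,*

$$\int_0^1|e|^2+\int_{[0,\delta]\cup[1-\delta,1]}w|e||\dot e|+\int_0^1w|e|^2|\dot e|=o_P(n^{-1/2}).$$

*Proof.* The coordinates of $\hat x_n$ are monotone, so the first claim follows from Proposition 2.1(i) at $t=0$ and $t=1$. With probability tending to one, Proposition 2.1(iv) holds for all $md$ fits. Then $|e|\lesssim\nu^\eta\Delta$, which gives the second claim and $\int|e|^2\lesssim\nu^{2\eta}\delta^2$.

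Let $1/\nu\le t\le\delta$. On $[t/2,t]$ we have $w\lesssim t$ and $|e|\lesssim\nu^\eta(\nu t)^{-1/2}$. By monotonicity, $\int_{t/2}^t|\dot e|$ obeys the latter bound too. This interval therefore contributes $O(\nu^{2\eta-1})$ to $\int w|e||\dot e|$, and so does $[0,1/\nu]$. Summing over $O(\log\nu)$ dyadic intervals at each end bounds the second integral.

The third integral is at most $\sup|e|$ times the second, plus $\sup_{[\delta,1-\delta]}|e|^2\int w|\dot e|$. □

The part of (1.2) that depends on $\theta$ is affine in $\dot{\hat x}_n$. This leads us to the line integrals

$$\Phi(x)=\int_0^1\{g(t,x(t))^\top\dot x(t)+f(t,x(t))\}\,w(t)\,dt,\tag{2.3}$$

and in particular to the estimating function

$$\Psi_n(\theta)=\int_0^1D_2F(t,\hat x_n,\theta)^\top\{\dot{\hat x}_n-F(t,\hat x_n,\theta)\}\,w\,dt.$$

**Proposition 2.2.** *The estimator $\hat\theta_n$ is consistent. With probability tending to one,*

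$$\hat\theta_n-\theta^*=(J^*+o_P(1))^{-1}\Psi_n(\theta^*).$$

*Proof.* Let $g$ and $f$ be $C^1$ functions of $(t,x,\theta)$. Uniformly in $\theta\in\Theta$,

$$\Phi(\hat x_n)-\Phi(x^*)=\int w\,g(t,x^*,\theta)^\top\dot e+O_P(1)\int w|e|(1+|\dot e|)=o_P(1).$$

Here we integrated the first term by parts and used Lemma 2.1.

Take $g=-2F$ and $f=|F|^2$. Then $Q_n-\int|\dot{\hat x}_n|^2w$ converges uniformly to $Q-\int|\dot x^*|^2w$, and consistency follows from (A5) and compactness.

The entries of the Jacobian of $\Psi_n$ are also line integrals with $C^1$ coefficients. So this Jacobian converges uniformly to a continuous function, whose value at $\theta^*$ is $-J^*$. It remains to expand the equation $\Psi_n(\hat\theta_n)=0$. □

## 3. Asymptotics of the isotonic two-step estimator

### 3.1. Asymptotic representation of line integrals

Let $g$ and $f$ in (2.3) be $C^2$, and write $\partial_j=\partial/\partial x_j$. With all functions evaluated along $(t,x^*(t))$, define

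$$a_j=w\Big(\sum_k\partial_jg_k\,\dot x_k^*+\partial_jf\Big)-\frac d{dt}(wg_j),\qquad c_{jk}=w\,(\partial_jg_k-\partial_kg_j).$$

The function $a=(a_1,\dots,a_d)^\top$ is the first variation of $\Phi$ and has bounded variation. The weighted curls $c_{jk}$ are Lipschitz. Put $\mu=Ee$ and $\tilde e=e-\mu$.

**Proposition 3.1.** *We have $\Phi(\hat x_n)-\Phi(x^*)=\mathcal L_n+\mathcal A_n+o_P(n^{-1/2})$, where*

$$\mathcal L_n=\frac1n\sum_{i=1}^na(t_i)^\top\epsilon_i,\qquad\mathcal A_n=\sum_{j<k}\ \sum_{b\text{ inner}}c_{jk}(b\delta)\int_{I_b}\tilde e_j\,d\tilde e_k.$$

*Proof.* Expand $g$ and $f$ to first order in $e$, and integrate $\int wg^\top\dot e$ by parts. This gives

$$\Phi(\hat x_n)-\Phi(x^*)=\int a^\top e+\sum_{j,k}\int w\,\partial_jg_k\,e_j\dot e_k+O_P(1)\int w|e|^2(1+|\dot e|).$$

The remainder is $o_P(n^{-1/2})$ by Lemma 2.1.

Averaging Proposition 2.1(iv) over the subsamples gives

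$$\sup_t\Big|\int_0^te-\frac1n\sum_{t_i\le t}\epsilon_i\Big|=o_P(n^{-1/2}).$$

Since $a$ has bounded variation, it follows that $\int a^\top e=\mathcal L_n+o_P(n^{-1/2})$.

If $\phi$ is Lipschitz and vanishes at $0$ and $1$, then

$$\int\phi\,(e_j\dot e_k+e_k\dot e_j)=-\int\dot\phi\,e_je_k=o_P(n^{-1/2}).$$

The quadratic term can therefore be replaced by $\sum_{j<k}\int c_{jk}e_j\dot e_k$. By Lemma 2.1, these integrals can be restricted to $[\delta,1-\delta]$. On this interval,

$$\int c_{jk}e_j\,de_k-\int c_{jk}\tilde e_j\,d\tilde e_k=\int c_{jk}e_j\,d\mu_k+\big[c_{jk}\mu_j\tilde e_k\big]_\delta^{1-\delta}-\int\tilde e_k\,d(c_{jk}\mu_j).$$

There $e$, $\tilde e$ and $\mu$ are uniformly $O_P(\nu^\eta\delta)$, and the variation of $\mu$ is $O(\nu^\eta\delta)$ by Proposition 2.1(iii). So the right side is $O_P(\nu^{2\eta}\delta^2)$.

Finally, freezing $c_{jk}$ on each block costs a constant times $\delta\sum_b|\tilde e_j|_b|\tilde e_k|_b$, whose expectation is $O(\delta^2)$. Both errors are negligible by (2.2). □

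The term $\mathcal L_n$ is the one that arises with splines or kernels. We now determine the behavior of the area term $\mathcal A_n$.

### 3.2. The local limit

Let $W$ be a two-sided Brownian motion, and let $G$ be the greatest convex minorant on $\mathbb R$ of $W(u)+u^2/2$; see Groeneboom [15]. Let $X$ be the right derivative of $G$, and put

$$\mathcal E(u)=X(u)-u.$$

Taking the minorant commutes with adding affine functions, so $\mathcal E$ is stationary. Since $X$ has countably many jumps, it is almost surely continuous at each fixed point. Time reversal shows that $\mathcal E(0)$ is symmetric.

If we start from $\sigma W(u)+\beta u^2/2$ and subtract $\beta u$ from the slope, Brownian scaling gives the process

$$\mathcal E^{\sigma,\beta}(u)\overset d=\beta\ell\,\mathcal E(u/\ell),\qquad\ell=(\sigma/\beta)^{2/3}.\tag{3.1}$$

**Proposition 3.2.** **(i)** *In the setting of Section 2.3, let $b\delta\to t\in(0,1)$. The finite-dimensional distributions of $u\mapsto\delta^{-1}e(b\delta+\delta u)$ converge, with all their moments, to those of $\mathcal E^{\sigma,\dot x(t)}$.*

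**(ii)** *The covariance $H(u)=E\,\mathcal E(0)\mathcal E(u)$ is continuous and nonnegative, decays faster than any power, and satisfies $\int H=1$.*

*Proof.* (i) This is the classical local limit theorem, which goes back to Brunk [7]. We recall the argument. By Donsker's theorem, the cumulative sums of $\nu^{-1}\delta^{-2}\{y_i-x(b\delta)\}$, anchored at $b\delta$ and indexed by $u=(s_i-b\delta)/\delta$, converge in law on $[-L,L+1]$ to $\sigma W(u)+\dot x(t)u^2/2$.

The convex minorant is continuous for the uniform norm. Slopes of convergent convex functions converge along any sequence of points tending to an interior point where the limit is differentiable. This identifies the limit of the fit on $I_b^L$.

Now let $L\to\infty$. For the fit, we use Proposition 2.1(ii). For the limit, superlinear growth implies that the contact points of the global minorant are unbounded in both directions. So on any compact set, the minorant over $[-L,L+1]$ eventually equals the global one. Convergence of moments follows from Proposition 2.1(i).

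(ii) Continuity follows from continuity in probability and the moment bounds. By (i), applied with $x(t)=t$ and $\sigma=1$, $H(u)$ is a limit of rescaled covariances of fitted values. These covariances are nonnegative, because fitted values are nondecreasing functions of independent variables [14]. They are $O((1+|u|)^{-\alpha})$ by Proposition 2.1(ii), because fits on disjoint windows are independent.

The process $D(u)=W(u)+u^2/2-G(u)$ is stationary. It is square integrable, since $0\le D(0)\le-\min_u\{W(u)+u^2/2\}$. We have

$$\int_0^T\mathcal E=W(T)-D(T)+D(0).$$

Dividing the variance by $T$ and letting $T\to\infty$ gives $\int H=1$. □

The spectral density $S(\lambda)=\int e^{-i\lambda u}H(u)\,du$ is therefore continuous and nonnegative, with $S(0)=1$. We define the universal function

$$\kappa(\rho)=\frac1{2\pi}\int_{\mathbb R}\lambda^2S(\rho\lambda)\,S(\lambda/\rho)\,d\lambda,\qquad\rho>0.\tag{3.2}$$

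These properties of $S$ imply that $\kappa(\rho)>0$ for every $\rho$.

### 3.3. The area swept by two isotonic errors

Consider two independent fits as in Section 2.3, of functions $x_1,x_2$ with noise levels $\sigma_1,\sigma_2$. Their grids have the same step but may have different positions. Let $\tilde e_1,\tilde e_2$ be their centered errors. For inner $b$, put

$$\zeta_b=\delta^{-2}\int_{I_b}\tilde e_1\,d\tilde e_2.$$

Define $\zeta_b^L$ in the same way from the centered errors of the fits on $I_b^L$. Both variables are centered, by independence. We have $|\int_{I_b}f_1\,df_2|\le|f_1|_b|f_2|_b$, and centering at most doubles the bounds of Proposition 2.1(i) and (ii). Hence

$$\|\zeta_b\|_q\lesssim1,\qquad\|\zeta_b-\zeta_b^L\|_q\lesssim L^{-\alpha}.\tag{3.3}$$

**Proposition 3.3 (Variance of the area).** *The function $\kappa$ is finite. For continuous $c$, uniformly in the positions of the grids,*

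$$\delta\operatorname{Var}\Big(\sum_bc(b\delta)\zeta_b\Big)\longrightarrow\sigma_1\sigma_2\int_0^1c^2\,\dot x_1\dot x_2\ \kappa\Big(\Big(\frac{\sigma_1\dot x_2}{\sigma_2\dot x_1}\Big)^{1/3}\Big)\,dt.$$

*Proof.* It suffices to argue along an arbitrary sequence of grids. The variables $\zeta_b^L$ and $\zeta_{b+l}^L$ are independent when $|l|>2L+1$. Taking $L=\lfloor|l|/3\rfloor$ for $|l|\ge4$ in (3.3) gives

$$|E\zeta_b\zeta_{b+l}|\lesssim(1+|l|)^{-2}.\tag{3.4}$$

*Passage to the limit.* Let $b\delta\to t\in(0,1)$ and $\beta_j=\dot x_j(t)$. Consider the nondecreasing processes

$$X_{j,\nu}(u)=\delta^{-1}\{\hat x_j(b\delta+\delta u)-x_j(b\delta)\}.$$

By Proposition 3.2, their finite-dimensional distributions converge to those of $X_j(u)=\beta_ju+\mathcal E_j(u)$, where the $\mathcal E_j$ are independent and distributed as $\mathcal E^{\sigma_j,\beta_j}$. Their means are nondecreasing and converge to $\beta_ju$.

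Apply Skorokhod's representation to the values at rational points. We may then assume that, almost surely, $X_{j,\nu}(u_\nu)\to X_j(u)$ whenever $u_\nu\to u$ and $X_j$ is continuous at $u$. Almost surely, neither limit jumps at an integer, and by independence they have no common jump. So $dX_{2,\nu}\to dX_2$ weakly on $[l,l+1]$, and $X_1$ is continuous $dX_2$-almost everywhere. It follows that

$$\int_l^{l+1}X_{1,\nu}\,dX_{2,\nu}\to\int_l^{l+1}X_1\,dX_2.$$

The same holds with one or both processes replaced by their means. Hence the $\zeta_{b+l}$ converge jointly in law to the stationary sequence $Z_l=\int_l^{l+1}\mathcal E_1\,d\mathcal E_2$.

By (3.3), (3.4) and dominated convergence, the variance in the statement converges to $\int c^2\Lambda\,dt$, where

$$\Lambda(t)=\sum_{l\in\mathbb Z}EZ_0Z_l=\lim_{T\to\infty}\frac1T\,E\Big(\int_0^T\mathcal E_1\,d\mathcal E_2\Big)^2.$$

*Computation of $\Lambda$.* Let $H_j$ and $S_j$ be the covariance and spectral density of $\mathcal E_j$. The random measure $dX_2$ is stationary, with intensity $\beta_2$ and finite second moments. Let $\chi$ be its reduced second moment measure minus $\beta_2^2$ times Lebesgue measure, so that

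$$E\iint\phi(u,v)\,d\mathcal E_2(u)\,d\mathcal E_2(v)=\iint\phi(u,u+z)\,du\,\chi(dz)$$

for bounded $\phi$ with compact support. By Cauchy–Schwarz, $\sup_z|\chi|([z,z+1])<\infty$. Taking smooth $\phi$ and integrating by parts shows that $\chi=-H_2''$ as a distribution.

Conditioning on $\mathcal E_2$, we get

$$\Lambda=\lim_{T\to\infty}\int(1-|z|/T)_+H_1(z)\,\chi(dz)=\int H_1\,d\chi.$$

Let $\varphi_\tau$ be the $N(0,\tau)$ density. The functions $H_1*\varphi_\tau$ are Schwartz functions. As $\tau\downarrow0$ they converge to $H_1$, under a common bound $C(1+|z|)^{-2}$. By Parseval's identity,

$$\int(H_1*\varphi_\tau)\,d\chi=-\int(H_1*\varphi_\tau)''H_2=\frac1{2\pi}\int\lambda^2e^{-\tau\lambda^2/2}S_1S_2\,d\lambda.$$

Dominated convergence on the left and monotone convergence on the right give

$$\Lambda=\frac1{2\pi}\int\lambda^2S_1S_2\,d\lambda<\infty.$$

By (3.1), $S_j(\lambda)=\sigma_j^2S(\ell_j\lambda)$ with $\ell_j=(\sigma_j/\beta_j)^{2/3}$. Rescaling $\lambda$ by $(\ell_1\ell_2)^{1/2}$ yields

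$$\Lambda=\sigma_1^2\sigma_2^2(\ell_1\ell_2)^{-3/2}\,\kappa\big(\sqrt{\ell_1/\ell_2}\big)=\sigma_1\sigma_2\beta_1\beta_2\,\kappa\big(\sqrt{\ell_1/\ell_2}\big).$$

Every value of $\ell_1/\ell_2$ can occur, so $\kappa$ is finite. □

**Remark 3.1 (Size of $\kappa$).** By (3.2), $\kappa(\rho)=\kappa(1/\rho)$, and Cauchy–Schwarz gives $\kappa(\rho)\le\kappa(1)$. By Plancherel's theorem, $H$ is absolutely continuous and $\kappa(1)=\int H'^2$. Since $H\ge0$ and $\int H=1$,

$$\tfrac43H(0)^{3/2}\le\int H^{1/2}|H'|\le\kappa(1)^{1/2},$$

which is a case of Sz.-Nagy's inequality. Now $\mathcal E(0)$ is distributed as $4^{1/3}\mathbb Z$, where $\mathbb Z=\arg\min_u\{W(u)+u^2\}$ has Chernoff's distribution. The variance of $\mathbb Z$ is $0.26355\ldots$ [17]. Therefore

$$\kappa(1)\ge\tfrac{256}9(\operatorname{Var}\mathbb Z)^3>0.52.$$

### 3.4. Asymptotic normality

For $j<k$, define the strictly positive function

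$$\Lambda_{jk}(t)=\sigma_j\sigma_k\,|\dot x_j^*(t)\dot x_k^*(t)|\ \kappa\Big(\Big|\frac{\sigma_j\dot x_k^*(t)}{\sigma_k\dot x_j^*(t)}\Big|^{1/3}\Big).$$

**Theorem 3.1 (Line integrals of isotonic fits).** *Let $g$ and $f$ be $C^2$, and put*

$$V_\Phi=\int_0^1a^\top\Sigma a\,dt,\qquad U_\Phi=\sum_{j<k}\int_0^1c_{jk}^2\Lambda_{jk}\,dt.$$

*For fixed $m$,*

$$\sqrt n\,\{\Phi(\hat x_n)-\Phi(x^*)\}\rightsquigarrow N(0,V_\Phi+U_\Phi/m).$$

*If $m\to\infty$ and $m=O(n^\gamma)$ for some $\gamma<1/4$, the limit is $N(0,V_\Phi)$.*

*Proof.* By Proposition 3.1, it suffices to study $\mathcal L_n+\mathcal A_n$. Write $\tilde e_j=m^{-1}\sum_r\tilde e_{j,r}$, where $r$ labels the subsample. Then

$$\mathcal A_n=\frac{\delta^2}{m^2}\sum_{j<k}\ \sum_{r,r'}\ \sum_bc_{jk}(b\delta)\,\zeta_b^{jr,kr'},$$

where $\zeta_b^{jr,kr'}$ is the variable of Section 3.3 built from $\tilde e_{j,r}$ and $\tilde e_{k,r'}$.

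The $md$ processes $\tilde e_{j,r}$ are independent and centered, and each $\zeta$ is bilinear in two of them. So terms belonging to different pairs are uncorrelated, and every term is uncorrelated with $\mathcal L_n$. By Proposition 3.3 and $n\delta^3\sim m$,

$$n\operatorname{Var}\mathcal A_n=\frac{n\delta^3}{m^2}\{U_\Phi+o(1)\}=\frac{U_\Phi+o(1)}m.$$

Also $n\operatorname{Var}\mathcal L_n\to V_\Phi$. When $m\to\infty$, the result now follows from the Lindeberg theorem for $\mathcal L_n$.

Let $m$ be fixed. We may assume that $V_\Phi+U_\Phi/m>0$. Put $L=\lceil n^{1/20}\rceil$ and replace each $\zeta_b$ by $\zeta_b^L$. By (3.3) with $\alpha$ large, this changes $\sqrt n\,\mathcal A_n$ by $o(1)$ in $L^2$. After this change, $\sqrt n(\mathcal L_n+\mathcal A_n)$ equals $B^{-1/2}\sum_{b=0}^{B-1}\xi_b$, where

$$\xi_b=\Big(\frac Bn\Big)^{1/2}\sum_{b\delta<t_i\le(b+1)\delta}a(t_i)^\top\epsilon_i+\frac{(n\delta^3)^{1/2}}{m^2}\sum_{j<k}\sum_{r,r'}c_{jk}(b\delta)\,\zeta_b^{jr,kr',L}.$$

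The second sum is omitted for the two outer blocks. The $\xi_b$ are centered and $(2L+1)$-dependent, with bounded third absolute moments.

We use Theorem 2.6 of Chen and Shao [9]: if a sum of centered $k$-dependent variables $Y_b$ has variance one, its Kolmogorov distance to $N(0,1)$ is at most $75(10k+1)^2\sum E|Y_b|^3$. Here the bound is $O(L^2B^{-1/2})=O(n^{1/10-1/6})$, which tends to zero. □

We can now state the result for the differential equation. Define the $p\times d$ matrix $A$ and the vectors $\Omega_{jk}\in\mathbb R^p$ by

$$A=-\frac d{dt}\big(wD_2F^{*\top}\big)-wD_2F^{*\top}D_1F^*,\qquad\Omega_{jk}=\big\{\nabla_\theta(\partial_jF_k-\partial_kF_j)\big\}^*,$$

and put

$$V=\int_0^1A\Sigma A^\top dt,\qquad U=\sum_{j<k}\int_0^1w^2\Lambda_{jk}\,\Omega_{jk}\Omega_{jk}^\top\,dt.$$

Here $A$ is the kernel of the linear functional in formula (3.1) of [5], after an integration by parts. So $J^{*-1}VJ^{*-1}$ is the limiting covariance for a spline or kernel first step, in the range of smoothing where that linearization is valid.

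**Theorem 3.2 (Asymptotic normality of the isotonic two-step estimator).** *Assume (A1)–(A5).*

**(i)** *For fixed $m$, and in particular for plain isotonic regression ($m=1$),*

$$\sqrt n\,(\hat\theta_n-\theta^*)\rightsquigarrow N\big(0,\ J^{*-1}(V+U/m)J^{*-1}\big).$$

**(ii)** *For $v\in\mathbb R^p$, we have $v^\top Uv=0$ if and only if $v^\top\Omega_{jk}(t)=0$ for all $j<k$ and all $t$ with $w(t)>0$. In particular, $U=0$ when $d=1$ and when $F$ is a gradient in $x$.*

**(iii)** *If $m\to\infty$ and $m=O(n^\gamma)$ for some $\gamma<1/4$, the limit is $N(0,J^{*-1}VJ^{*-1})$.*

*Proof.* For $v\in\mathbb R^p$, take $g(t,x)=D_2F(t,x,\theta^*)v$ and $f(t,x)=-g(t,x)^\top F(t,x,\theta^*)$. Then $\Phi(x^*)=0$ and $\Phi(\hat x_n)=v^\top\Psi_n(\theta^*)$.

Since $\dot x^*=F^*$, we have $a=A^\top v$ and $c_{jk}=w\,v^\top\Omega_{jk}$. Hence $V_\Phi=v^\top Vv$ and $U_\Phi=v^\top Uv$. Parts (i) and (iii) follow from Theorem 3.1, the Cramér–Wold device and Proposition 2.2. Part (ii) holds because $\Lambda_{jk}>0$ and $\Omega_{jk}$ is continuous. □

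**Remark 3.2 (Failure of plug-in efficiency).** Theorem 3.1 does not use the differential equation: it holds for any $C^2$ curve satisfying (A3). Suppose that the errors are Gaussian. For smooth $h$, the curve $x^*+h/\sqrt n$ is monotone for large $n$. Along this perturbation, $\Phi$ has derivative $\int a^\top h$ and the Fisher information is $\int h^\top\Sigma^{-1}h$. So $V_\Phi$ is the information bound for $\Phi$ in the monotone regression model. The isotonic maximum likelihood estimator attains it if and only if all $c_{jk}$ vanish. It misses the bound already for $\int w\,x_1\,dx_2$. This does not conflict with [19, 20, 22], whose functionals contain no derivative of the estimated function.

**Remark 3.3 (The derivative).** For $m=1$, the hypothesis of [5] that $\dot{\hat x}_n$ is consistent does fail. Indeed,

$$E\int|\dot e_j|\ge\sum_{b\text{ inner}}E|e_j((b+1)\delta)-e_j(b\delta)|.$$

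By Proposition 3.2 the right side has a positive limit, because $H(u)<H(0)$ for $u\ne0$. Since $\int|\dot e_j|$ has bounded moments, it does not tend to zero in probability.

**Remark 3.4 (Boundary values of the weight).** With splines, a weight that does not vanish at the endpoints slows the rate [5]. Here it can destroy consistency. Take $d=m=1$, $F=\theta$, $\theta^*>0$ and $w\equiv1$, with $\Theta$ an interval. Then $\hat\theta_n$ is the projection on $\Theta$ of $\hat x_n(1)-\hat x_n(0)$. By (2.1), this difference is at least $y_n-y_1$, so it exceeds $\theta^*$ by a fixed amount with probability bounded away from zero.

## 4. Examples

**A conversion reaction.** Consider $\dot x_1=-\theta x_1$, $\dot x_2=\theta x_1$, with $\theta^*>0$, $x_1^*(0)>0$ and $\sigma_1=\sigma_2=\sigma$. The directions of monotonicity are known without knowing $\theta^*$, and $\Omega_{12}=1$. With $\phi=wx_1^*$, we find $A=(\dot\phi-2\theta^*\phi,\,-\dot\phi)$. Therefore

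$$V=\sigma^2\int_0^1(2\dot\phi^2+4\theta^{*2}\phi^2)\,dt,\qquad U=\kappa(1)\,\sigma^2\theta^{*2}\int_0^1\phi^2\,dt.$$

The relative loss $U/V$ lies strictly between $0$ and $\kappa(1)/4$, and does not depend on the noise level.

**The loss can be arbitrarily large.** Take any model with $d=2$ and $p=1$ that satisfies our assumptions, and let $R$ be the rotation by $\pi/2$. Add to $F$ the term $\lambda(\theta-\theta^*)R\{x-x^*(t)\}$. This changes none of $x^*$, $Q$, $J^*$ and $V$, but it adds $2\lambda$ to $\Omega_{12}$. Hence $U/V\to\infty$ as $\lambda\to\infty$.

**Oscillating solutions.** Suppose that $w$ vanishes outside finitely many disjoint compact intervals, and that (A3) holds on each of them, with signs that may vary from one interval to the next. Compute the first step separately on each interval. Then Theorem 3.2 holds with the same formulas.

Indeed, every line integral splits into independent contributions from the intervals. Each interval can be mapped affinely onto $[0,1]$, and our proofs use only the step of the grid, not its position. For an interval of length $T$, this map multiplies $n$, $a$ and $\dot x^*$ by $T$ and divides $dt$ by $T$. The contributions to $V_\Phi/n$ and $U_\Phi/n$ are therefore unchanged.

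This covers the Lotka–Volterra system

$$\dot x_1=x_1(\theta_1+\theta_2x_2),\qquad\dot x_2=x_2(\theta_3+\theta_4x_1)$$

used in [5], with a weight that avoids the turning points. Here $\Omega_{12}=(0,-x_1^*,0,x_2^*)^\top$. So $U\neq0$ for every positive solution and every admissible weight, and the excess comes from the two interaction terms.

## 5. Conclusion

Monotonicity can replace smoothing in the two-step method. The resulting estimator needs no knots, no bandwidth and no numerical solution of the equation, and it is root-$n$ consistent and asymptotically normal. The constraint brings no first-order gain over a well-tuned smoother. It matches the smoother when the sensitivity field has no curl along the weighted trajectory, and otherwise it has the additional variance $U$. Averaging over a slowly growing number of interleaved subsamples, for instance $m=\lceil\log n\rceil$, removes this excess.

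We have assumed equally spaced times and independent noise coordinates, and we have not treated weights that are positive at turning points. We do not know a closed form for $\kappa$. We expect a similar area term when two current status estimators are plugged into the Mann–Whitney functional, but we have not proved this.
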